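# Sharp Memory and Query Bounds for Fixed-Horizon Inference in Poisson Autoregression on a Dense Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khabou, Marks, Corneck and Cohen use a mean-field likelihood to reduce the cost of fitting a Poisson autoregression on a stochastic block model from quadratic to linear in the number $N$ of nodes. We determine how accurate subquadratic procedures can be. The graph is dense, its classes and edge probabilities are known, the jump rate is smooth, positive and increasing along the mean-field trajectory, and the horizon $T$ is fixed as $N\to\infty$. We test between two parameters with the same mean-field limit, allowing perturbations of size $\rho_N$ at every lag, where $N^{-1/2}\ll\rho_N\ll1$. We find the exact limiting minimax error when the graph is compressed to a given number of bits before the counts are seen. The error has two transitions, at orders $N$ and $N^2$, each given by an explicit rate-distortion formula. Between them, no summary does better than the degrees. Reading $o(N^2)$ adaptively chosen adjacency entries in addition to the degrees does not help either. With at least two classes, every stable non-degenerate parameter has an arbitrarily close alternative against which these procedures do almost no better than guessing, whatever $T$ is, while a quadratic-time test has limiting error $e^{-cT}$ or less.

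## 1 Introduction

We are interested in learning how counts recorded on a large network influence one another. The exact likelihood of a network autoregression visits every edge, which is expensive on a dense graph. It is therefore natural to replace the graph by something smaller, and to ask what this costs in accuracy.

In continuous time, inference near a mean-field limit has received considerable attention. Della Maestra and Hoffmann [5] prove local asymptotic normality for interacting diffusions over a fixed horizon, for parameters that the limit identifies. Delattre and Fournier [4] study Hawkes processes on a hidden Erdős–Rényi graph, whose limit is not identifiable. They show that over long horizons the missing parameter can be recovered from fluctuations in time and from fluctuations caused by the degrees. Both effects reappear below.

In discrete time, Armillotta and Fokianos [3] develop quasi-likelihood inference for count autoregressions on a known network. Khabou, Marks, Corneck and Cohen [8] prove a mean-field approximation on a stochastic block model (SBM). From it they derive a likelihood that involves only the community totals and costs $O(NT^2)$ operations instead of $O(N^2T^2)$. They observe poor identifiability in simulations, and ask for a theory of the information that is lost. For cross-sectional peer-effect models, Hayes and Levin [7] and Wang and Jadbabaie [15] show that large degrees can make identified parameters hard or impossible to estimate.

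In these works the graph is either given or hidden. They do not say what the best partial description of it would achieve. Inference from compressed data is a classical subject [1, 16], and Kipnis and Reeves [9] show that random spherical codes act like Gaussian noise. Lower bounds for sketching quadratic forms are given in [2]. Our problem requires a converse with exact constants for arbitrary summaries of the matrix that drives the process. To our knowledge, no such result was available.

In this paper we call two parameters *twins* if they have the same mean-field trajectory. The likelihood of [8] cannot separate twins. Under the assumptions of Section 2, with $T$ fixed and $N\to\infty$, we make four contributions.

1. We obtain a Gaussian limit for the likelihood under partial knowledge of the graph. It has three independent parts, carried by the totals, the degrees and the individual edges.
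2. We find the exact minimax error for testing between small neighbourhoods of two twins with $b_N$ stored bits.
3. We show that $o(N^2)$ adaptive queries to the adjacency matrix are worthless for this problem, with or without the degrees.
4. Near every stable non-degenerate parameter with at least two classes, we construct a twin for which the gap between subquadratic and quadratic procedures is unbounded in $T$.

The last three results let the kernel vary at all $T$ lags. Section 5 explains what changes in smaller models.

The method borrows several ideas. Passing to the limit in the density of a particle system relative to its mean-field law is due to Sznitman [13]. Identifying a conditional law through independent copies is a device found in [6]. Lemma A.6 is a one-bit version of the pinning argument of [10, 11].

Section 2 introduces the model and the limiting experiment. Section 3 states the main results, and Section 4 applies them. Appendix A contains the technical lemmata and Appendix B the proofs of the theorems.

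## 2 Definitions and preliminary results

### 2.1 General definitions and notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\Rightarrow$ for convergence in law and $\Phi$ for the standard normal distribution function. Convolution is $(f*g)_t=\sum_{s=0}^tf_{t-s}g_s$. Constants $C$ do not depend on $N$.

The logarithm $\log$, the binary entropy $H$ and the relative entropy $\mathrm{KL}$ are in base two. Define $F$ on $[0,1/4]$ by $F(\delta(1-\delta))=H(\delta)$. The expansion
$$F(v)=1-\frac1{\ln 2}\sum_{n\ge1}\frac{(1-4v)^n}{2n(2n-1)}$$
shows that $F$ is continuous, strictly increasing and concave.

### 2.2 The stochastic block model graph

The nodes form known classes $B_1,\dots,B_q$ of sizes $N_h=\alpha_hN$, where the $\alpha_h>0$ are fixed. The adjacency matrix $\Xi=(\xi_{ij})$ has law $\mathbf P$. Its entries are independent, and $\xi_{ij}$ is Bernoulli with parameter $p_{h\ell}$ for $i\in B_h$, $j\in B_\ell$. The $p_{h\ell}\in(0,1)$ are fixed and known. Set
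$$\sigma_{h\ell}^2=p_{h\ell}(1-p_{h\ell}),\qquad a_{ij}=\frac{\xi_{ij}-p_{h\ell}}{\sigma_{h\ell}},\qquad \zeta_{i\ell}=\frac1{\sqrt{N_\ell}}\sum_{j\in B_\ell}a_{ij}.$$
The matrix $A=(a_{ij})$ has blocks $A_{h\ell}$. By the *degrees* we mean the vectors $\zeta_i=(\zeta_{i\ell})_\ell$, which are the standardised in-degrees from each class.

**Lemma 2.1.** *Let $E^N$ be the set of graphs such that, for every $h$,*
$$\|A\|\le C_0\sqrt N,\qquad \sum_i|\zeta_i|^4\le C_0N,\qquad \Big|\frac1{N_h}\sum_{i\in B_h}\zeta_i\Big|+\Big|\frac1{N_h}\sum_{i\in B_h}\zeta_i\zeta_i^\top-I\Big|\le N^{-1/4}.$$
*If $C_0$ is large enough, then $\mathbf P(E^N)\to1$.*

*Proof.* A square matrix with independent, centred, uniformly bounded entries has norm at most $C\sqrt N$ with probability at least $1-2e^{-N}$ [14, Theorem 4.4.5]. The $\zeta_i$ are independent and centred, with covariance $I$ and bounded eighth moments. Chebyshev's inequality gives the other conditions. ∎

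Since $a_{ij}^2=1+(1-2p_{h\ell})a_{ij}/\sigma_{h\ell}$, we also have
$$|A_{h\ell}|^2/(N_hN_\ell)\to1\quad\text{uniformly on }E^N.\tag{1}$$

### 2.3 Poisson autoregression and twin parameters

Let $\psi\ge0$ be a known non-decreasing $L$-Lipschitz function. The parameter is $\theta=(\mu,\phi)\in\mathbb R^q\times\mathbb R^{q^2T}$, where $\phi=(\phi^{h\ell}_k)_{1\le k\le T}$ and $\phi_0^{h\ell}=0$. For $t=0,\dots,T$, given the graph and the past, the counts $Y^i_t$ are independent Poisson variables with means
$$\lambda^i_t=\psi\Big(\mu^h+\frac1N\sum_\ell\sum_{j\in B_\ell}\xi_{ij}(\phi^{h\ell}*Y^j)_t\Big),\qquad i\in B_h.$$
This is the model of [8]. We write $P_\theta$ for the joint law of $(\Xi,Y)$. The mean-field trajectory $(x,m)$ is defined recursively by
$$m=\psi(x),\qquad x=f(\theta,m),\qquad f^h_t(\theta,m)=\mu^h+\sum_\ell\alpha_\ell p_{h\ell}(\phi^{h\ell}*m^\ell)_t.$$

**Assumption 2.2.** The function $\psi$ is continuously differentiable near each $x^h_t$, with $\psi(x^h_t)>0$ and $\psi'(x^h_t)>0$.

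This assumption is in force throughout. It covers the linear model with positive baselines, through $\psi(x)=x^+$. No stability condition is needed before Section 4.

Distinct parameters $\theta_0=(\mu,\phi^{(0)})$ and $\theta_1=(\mu,\phi^{(1)})$ are *twins* if they have the same $x$. Equivalently, $\Delta=\phi^{(1)}-\phi^{(0)}$ satisfies
$$\sum_\ell\alpha_\ell p_{h\ell}(\Delta^{h\ell}*m^\ell)_t=0\quad\text{for all }h\text{ and }t\le T.\tag{2}$$
Because $m_0^\ell>0$, the linear map $\theta\mapsto f(\theta,m)$ is onto. Hence each parameter and its twins form an affine space of dimension $q(q-1)T$. We fix a linear right inverse $\iota$ of this map.

Fix twins $\theta_0,\theta_1$ and radii $\rho_N\to0$ with $\sqrt N\rho_N\to\infty$. The *error* of a possibly randomised test is
$$\sup_{|\theta-\theta_0|\le\rho_N}P_\theta(\text{output }1)+\sup_{|\theta-\theta_1|\le\rho_N}P_\theta(\text{output }0).\tag{3}$$
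Guessing has error one. The neighbourhoods express that the trajectory is not known in advance to precision $N^{-1/2}$.

### 2.4 Heuristics and the Gaussian experiment

Let $x_N\to x$ and $m_N=\psi(x_N)$. We say that $\theta_N=(\mu_N,\phi_N)$ has *local parameter* $(\phi,u)$ if
$$\phi_N\to\phi,\qquad u_N:=\sqrt N\,\big(f(\theta_N,m_N)-x_N\big)\to u.$$
We use two cases, with $k\in\{0,1\}$.

* **(L1)** $x_N=x$ and $\theta_N=\theta_k+\iota(u)/\sqrt N$.
* **(L2)** $\theta_N\to\theta_k$ is arbitrary, $x_N$ is its own mean-field trajectory, and $u=0$.

Under the reference law $Q$, the counts are independent Poisson variables with means $m^h_{N,t}$, independent of the graph. Put $e^i_t=(Y^i_t-m^h_{N,t})/(m^h_{N,t})^{1/2}$ and $\mathbf e^h_t=(e^i_t)_{i\in B_h}$. Define $Z=(X,D,G)$ by
$$X^h_t=\frac{\mathbf 1^\top\mathbf e^h_t}{\sqrt{N_h}},\qquad D^{h\ell}_t=\frac{(\mathbf e^h_t)^\top A_{h\ell}\mathbf 1}{\sqrt{N_hN_\ell}},\qquad G^{h\ell}_{ts}=\frac{(\mathbf e^h_t)^\top A_{h\ell}\mathbf e^\ell_s}{\sqrt{N_hN_\ell}}\quad(s<t).$$
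Computing $X$ requires only the totals. Computing $D$ also requires the degrees, and $G$ involves every edge.

Let $\eta_{i\ell s}=N_\ell^{-1/2}\sum_{j\in B_\ell}a_{ij}e^j_s$. Under the parameter $\theta_N$ we have exactly $\lambda^i_t=\psi(x^h_{N,t}+\delta^i_t)$, where
$$\sqrt N\delta^i_t=u^h_{N,t}+\sum_{\ell,\ s<t}\sqrt{\alpha_\ell m^\ell_{N,s}}\;\phi^{h\ell}_{N,t-s}\Big(p_{h\ell}X^\ell_s+\sigma_{h\ell}\sqrt{m^\ell_{N,s}}\,\zeta_{i\ell}+\sigma_{h\ell}\,\eta_{i\ell s}\Big).\tag{4}$$
Each of the three terms in brackets moves $N$ intensities by order $N^{-1/2}$. Each should therefore contribute information of order one.

Accordingly, with $\kappa^h_t=\psi'(x^h_t)\sqrt{\alpha_h/m^h_t}$, define the following linear functions of $\phi$, for $s<t$:
$$M_{(h,t),(\ell,s)}=\kappa^h_tp_{h\ell}\sqrt{\alpha_\ell m^\ell_s}\,\phi^{h\ell}_{t-s},\qquad d^{h\ell}_t=\kappa^h_t\sigma_{h\ell}\sqrt{\alpha_\ell}\,(\phi^{h\ell}*m^\ell)_t,\qquad g^{h\ell}_{ts}=\kappa^h_t\sigma_{h\ell}\sqrt{\alpha_\ell m^\ell_s}\,\phi^{h\ell}_{t-s}.$$
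The other entries of $M$ are zero. We write $d^h_t=(d^{h\ell}_t)_\ell$, $D^h_t=(D^{h\ell}_t)_\ell$ and $\kappa u=(\kappa^h_tu^h_t)$.

Let $R=(R^h)$ be $q\times q$ matrices with $0\preceq R^h\preceq I$ in the semidefinite order, and let $r_{h\ell}\in[0,1]$. Let $\Gamma=\Gamma(R,r)$ be the block diagonal matrix equal to $I$ on $X$, to $R^h$ on each $D^h_t$, and to $r_{h\ell}$ on each $G^{h\ell}_{ts}$. The law $\mathcal G_\Gamma(\phi,u)$ has the independent components
$$(I-M)X\sim\mathcal N(\kappa u,I),\qquad D^h_t\sim\mathcal N(R^hd^h_t,R^h),\qquad G^{h\ell}_{ts}\sim\mathcal N(r_{h\ell}g^{h\ell}_{ts},r_{h\ell}).$$
Since $\det(I-M)=1$, its density with respect to $\mathcal N(0,\Gamma)$ is
$$\Lambda_\Gamma(Z)=\exp\big(\langle c,Z\rangle-\tfrac12\langle c,\Gamma c\rangle\big),\qquad c=(\kappa u+MX,\ d,\ g).$$

For twins with difference $\Delta$, put $K^h=\sum_td^h_t(\Delta)d^h_t(\Delta)^\top$ and $\gamma_{h\ell}=\sum_{s<t}g^{h\ell}_{ts}(\Delta)^2$. The squared Mahalanobis distance between the two laws of $(D,G)$ is
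$$J(R,r)=\sum_h\operatorname{tr}(R^hK^h)+\sum_{h,\ell}r_{h\ell}\gamma_{h\ell}.$$
We set $J_{\rm deg}=J(I,0)$ and $J_{\rm edge}=J(0,1)$. Both are positive, because $d$ and $g$ are injective.

## 3 Limits of inference as $N$ grows to infinity

### 3.1 Convergence of the likelihood

Partial knowledge of the graph is described by a law $\pi$ on graphs. Hats denote means under $\pi$. In particular, $\hat Z$ is $Z$ with $A$ replaced by $\hat A$. The *overlaps* of $\pi$ are
$$R^h(\pi)=\frac1{N_h}\sum_{i\in B_h}\hat\zeta_i\hat\zeta_i^\top,\qquad r_{h\ell}(\pi)=\frac{|\hat A_{h\ell}|^2}{N_hN_\ell}.$$
Let $\omega(\pi)$ be the largest eigenvalue of the covariance under $\pi$ of the vector $V=(A/N,\zeta/\sqrt N)$.

A sequence $\pi_N$ is *regular with overlaps $(R,r)$* if it is supported on $E^N$, $\omega(\pi_N)\to0$, and its overlaps tend to $(R,r)$. Jensen's inequality and (1) then give $0\preceq R^h\preceq I$ and $r_{h\ell}\in[0,1]$.

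**Theorem 3.1.** *Let $\pi_N$ be regular with overlaps $(R,r)$, and let $\theta_N$ have local parameter $(\phi,u)$. Let $P_N$ be the law of the counts alone when the graph is drawn from $\pi_N$. Under $Q$, we have $\hat Z\Rightarrow\mathcal N(0,\Gamma)$, the densities $dP_N/dQ$ are uniformly integrable, and*
$$\frac{dP_N}{dQ}-\Lambda_\Gamma(\hat Z)\to0\quad\text{in probability.}$$
*Under $P_N$, we have $\hat Z\Rightarrow\mathcal G_\Gamma(\phi,u)$.*

*Proof.* See Section B.1. ∎

A known graph, the quenched case, has overlaps $(I,1)$. A hidden graph corresponds to $\pi_N=\mathbf P(\cdot\mid E^N)$. This sequence is regular with overlaps $(0,0)$, because $\|\mathbf E VV^\top\|=O(1/N)$.

Thus, **when the graph is not used, the community totals are asymptotically sufficient for the individual counts**. At a fixed horizon, the mean-field likelihood loses information in two ways. It ignores the autoregression $M$ of the totals, and it discards the graph.

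### 3.2 Procedures with bounded memory

A *$b$-bit procedure* first maps the graph to a summary $S$ with at most $2^b$ values, without seeing the counts. It then decides from $S$ and all the counts. Both steps may be randomised and may use unlimited computation. Define
$$\beta_{\rm deg}(R)=-\frac12\sum_h\alpha_h\log\det(I-R^h),\qquad \beta_{\rm edge}(r)=\sum_{h,\ell}\alpha_h\alpha_\ell\Big(H(p_{h\ell})-F\big((1-r_{h\ell})\sigma^2_{h\ell}\big)\Big).$$

**Theorem 3.2.** *For any twins, the infimum of the error (3) over $b_N$-bit procedures converges to $2\Phi(-\tfrac12\sqrt{J^*})$ in each of the following cases.*

1. *If $b_N/N\to\beta\in[0,\infty)$, then $J^*=\max\{J(R,0):\beta_{\rm deg}(R)\le\beta\}$.*
2. *If $b_N/N\to\infty$ and $b_N/N^2\to\beta\in[0,\infty)$, then $J^*=\max\{J(I,r):\beta_{\rm edge}(r)\le\beta\}$.*

*Proof.* See Section B.2. ∎

With $o(N)$ bits, $J^*=0$ and no procedure beats guessing. On the whole range $N\ll b_N\ll N^2$, we have $J^*=J_{\rm deg}$. No sparsifier, spectral embedding or other sketch of that size improves on the degrees.

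If every $\Delta^{h\ell}$ is non-zero, then $J^*=J_{\rm deg}+J_{\rm edge}$ exactly when $\beta\ge\sum\alpha_h\alpha_\ell H(p_{h\ell})$ in case 2. To leading order, full efficiency then takes as many bits as storing the graph losslessly.

### 3.3 Procedures with few queries

A *$k$-query procedure* sees all the counts and then reads at most $k$ entries of $\Xi$. Each position may depend on everything seen so far. This covers every algorithm that runs in time $k$ on the adjacency matrix.

**Theorem 3.3.** *Let $k_N=o(N^2)$, and fix any twins.*

1. *The infimum of the error (3) over $k_N$-query procedures tends to $1$.*
2. *If the degrees are also supplied, it tends to $2\Phi(-\frac12\sqrt{J_{\rm deg}})$. This limit is attained with no queries and $O(NT)$ arithmetic operations.*
3. *With the whole graph, it tends to $2\Phi(-\frac12\sqrt{J_{\rm deg}+J_{\rm edge}})$. This limit is attained with $O(N^2T+NT^2)$ operations.*

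*Proof.* See Section B.3. ∎

## 4 Application: the cost of subquadratic kernel estimation

### 4.1 Formulation

Consider now summable kernels defined at all lags, and apply the preceding results at each horizon. We impose the mean-field stability condition of [8] and a uniform version of Assumption 2.2.

**Assumption 4.1.** The matrix $\bar M_{h\ell}=L\alpha_\ell p_{h\ell}\sum_k|\phi^{h\ell}_k|$ has spectral radius less than one. Assumption 2.2 holds for all $t\ge0$, with $m^h_t$ and $\psi'(x^h_t)$ bounded away from zero.

Every stable linear excitatory model with positive baselines satisfies this assumption.

**Theorem 4.2.** *Let $q\ge2$ and let $\theta_0$ satisfy Assumption 4.1. There are a summable kernel $\Delta$ with $\Delta^{11}_1>0$ and constants $c,C>0$ such that the following holds for every $\varepsilon>0$ and $T\ge1$. The parameter $\theta_1=\theta_0+(0,\varepsilon\Delta)$ is a twin of $\theta_0$, and as $N\to\infty$:*

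1. *every procedure with $o(N^2)$ bits, and every procedure with the degrees and $o(N^2)$ queries, has error at least $1-C\varepsilon-o(1)$;*
2. *the optimal error with the whole graph has a limit between $1-C\varepsilon\sqrt T$ and $\exp(-c\varepsilon^2T)$.*

*Proof.* See Section B.4. ∎

An estimator of $\phi^{11}_1$ gives a test, by choosing the nearer of the two values. By part 1, the worst-case accuracy of subquadratic estimators therefore stays bounded away from zero, uniformly in $T$. By part 2, no estimator has worst-case accuracy better than order $T^{-1/2}$ in the large-network limit. That order is attained with the whole graph. Indeed, in Theorem 3.1 the $T$ variables $G^{11}_{t,t-1}$ are then independent with unit variance, and their means are $\phi^{11}_1$ times factors that depend only on the trajectory and are bounded below.

### 4.2 An explicit example

Take $q=2$, $\alpha_h=p_{h\ell}=1/2$, $\mu^h=1$ and $\psi(x)=x^+$. Under $\theta_0$, the kernel is $(1/2,0,0,\dots)$ within classes and $(0,1/2,0,\dots)$ across classes, starting from lag one. Under $\theta_1$ the two kernels are exchanged. The question is whether a node responds sooner to its own class or to the other one. Both models satisfy all the stability assumptions of [8].

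In both models $m_t=1+(m_{t-1}+m_{t-2})/8$, with $m_{-1}=m_{-2}=0$. This sequence increases from $m_0=1$ and $m_1=9/8$ towards $4/3$. For $T\ge2$,
$$J_{\rm deg}=\frac1{16}\sum_{t=1}^T\frac{(m_{t-1}-m_{t-2})^2}{m_t}\le\frac1{16}\cdot\frac89\cdot\frac{10}9<\frac1{16},\qquad J_{\rm edge}=\frac1{16}\sum_{t=1}^T\frac{m_{t-1}+m_{t-2}}{m_t}\ge\frac T{16}.$$
The subquadratic procedures above therefore have limiting error at least $2\Phi(-1/8)>0.9$ at every horizon. The quadratic-time test has limiting error at most $e^{-T/128}$.

Each $K^h$ has rank one, so symmetry and convexity give the whole trade-off. Here $H^{-1}$ takes values in $[0,1/2]$.

| Stored bits | $J^*$ |
|---|---|
| $\beta N$ | $(1-4^{-\beta})\,J_{\rm deg}$ |
| $N\ll b_N\ll N^2$ | $J_{\rm deg}$ |
| $\beta N^2$, $0<\beta\le1$ | $J_{\rm deg}+\big(1-2H^{-1}(1-\beta)\big)^2J_{\rm edge}$ |

## 5 Discussion

The method of [8] can be improved at linear cost, once the degrees are known, by adding the degree-weighted totals $D$. For the problem (3), any further improvement needs order $N^2$ bits or queries.

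The unbounded gap in Theorem 4.2 relies on the kernel being free at all lags. If a short maximal lag is known, then $u$ is restricted and the totals become informative. Theorem 3.1 still applies. For example, take the linear model with two equal classes, equal baselines, $p_{h\ell}=p$, and a single lag, with kernel $a+\vartheta$ within classes and $a-\vartheta$ across. For scalar overlaps $R$ and $r$, the Fisher information of $\mathcal G_\Gamma$ at $\vartheta=0$ is
$$\sum_{t=1}^T\frac{m_{t-1}}{m_t}\Big(p^2+p(1-p)(R\,m_{t-1}+r)\Big).$$
In a stable model of this kind, forgetting the graph costs only a constant factor. The mean-field likelihood still does not depend on $\vartheta$.

All our limits are taken with $T$ fixed, and we do not treat horizons that grow with $N$. Nor do we treat procedures that combine an arbitrary summary with queries. The codes in Theorem 3.2 are not claimed to be computationally efficient.

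## Appendix A. Technical lemmata

For $i\in B_h$, let $v_{it}=(1,\zeta_i,(\eta_{i\ell s})_{\ell,\,s<t})$. The coordinates of $Z$ with first indices $(h,t)$ form the vector $Z^h_t=N_h^{-1/2}\sum_{i\in B_h}v_{it}e^i_t$. We group the coordinates of $c$ into vectors $c^h_t$ in the same way. Both $v_{it}$ and $c^h_t$ depend on the counts only through times before $t$.

Under $Q$, the $e^i_t$ are independent and standardised, with bounded fourth moments. Since the $a_{ij}$ are bounded, $\mathbb E_Q\eta_{i\ell s}^4\le C$. Hence, on $E^N$,
$$\mathbb E_Q\sum_i|v_{it}|^4\le CN.\tag{5}$$

**Lemma A.1.** *Fix $n$, and let $\Xi^1_N,\dots,\Xi^n_N\in E^N$ be deterministic. Suppose that, for $a\ne b$,*
$$\frac1{N_h}\sum_{i\in B_h}\zeta^a_i(\zeta^b_i)^\top\to R^h,\qquad\frac{\langle A^a_{h\ell},A^b_{h\ell}\rangle}{N_hN_\ell}\to r_{h\ell}.\tag{6}$$
*Compute $Z^1,\dots,Z^n$ from these graphs and the same counts. Under $Q$,*
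$$(Z^1,\dots,Z^n)\Rightarrow(W+W^1,\dots,W+W^n),\tag{7}$$
*where $W\sim\mathcal N(0,\Gamma)$ and the $W^a\sim\mathcal N(0,I-\Gamma)$ are independent.*

*Proof.* We first show that $N_h^{-1}\sum_{i\in B_h}v^a_{it}(v^b_{it})^\top$ converges in probability to $I$ if $a=b$, and to the $(h,t)$ block of $\Gamma$ otherwise. Entries that do not involve $\eta$ are covered by (6) and the definition of $E^N$.

An entry with one factor $\eta$ has the form $w^\top A_{h\ell}\mathbf e^\ell_s/(N_h\sqrt{N_\ell})$, with $w$ deterministic and $|w|^2\le CN$. It is centred, with variance at most $C\|A\|^2|w|^2/N^3=O(1/N)$.

An entry with two factors has the form
$$\frac{(\mathbf e^\ell_s)^\top\Psi\,\mathbf e^{\ell'}_{s'}}{N_h\sqrt{N_\ell N_{\ell'}}},\qquad\Psi=(A^a_{h\ell})^\top A^b_{h\ell'}.$$
Its mean is $\langle A^a_{h\ell},A^b_{h\ell}\rangle/(N_hN_\ell)$ if $(\ell,s)=(\ell',s')$, and zero otherwise. Its variance is at most $C|\Psi|^2/N^4\le C\|A^a\|^2|A^b|^2/N^4=O(1/N)$. The claim follows from (1) and (6).

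Given the counts before time $t$, the time-$t$ coordinates of $(Z^1,\dots,Z^n)$ form a sum over nodes of independent centred vectors. We have just identified the limit of its conditional covariance, and (5) gives Lyapunov's condition in probability. Its conditional characteristic function therefore converges in probability to a deterministic Gaussian one. Induction on $t$ gives (7). ∎

Let $\mathcal L$ be the density with respect to $Q$ of the counts given the graph, under a sequence $\theta_N$ with local parameter $(\phi,u)$.

**Lemma A.2.** *For any sequence of graphs in $E^N$, $\mathcal L-\Lambda_I(Z)\to0$ in $Q$-probability.*

*Proof.* All limits are in probability. Put
$$w_{it}=\frac{\lambda^i_t-m^h_{N,t}}{(m^h_{N,t})^{1/2}},\qquad w^0_{it}=\frac{\langle c^h_t,v_{it}\rangle}{\sqrt{N_h}}.$$
By (5), $\max_i|v_{it}|/\sqrt N\to0$, and $\sum_i|v_{it}|^2/N$ is tight. The vector $X$ is tight as well. By (4) and Assumption 2.2, $|w_{it}-w^0_{it}|\le\epsilon_N|v_{it}|/\sqrt N$ for some random $\epsilon_N\to0$. Together with the first claim in the proof of Lemma A.1, this gives
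$$\max_i|w_{it}|\to0,\qquad\sum_i(w_{it}-w^0_{it})^2\to0,\qquad\sum_{i\in B_h}w_{it}^2-|c^h_t|^2\to0.$$

Abbreviate $m^h_{N,t}$ to $m$. Expanding the Poisson likelihood,
$$\ln\mathcal L=\sum_{i,t}\Big(Y^i_t\ln\big(1+\tfrac{w_{it}}{\sqrt m}\big)-\sqrt m\,w_{it}\Big)=\sum_{i,t}e^i_tw_{it}-\frac{1+o(1)}2\sum_{i,t}\Big(1+\frac{e^i_t}{\sqrt m}\Big)w_{it}^2.$$
The factor $1+o(1)$ can be taken outside because $1+e^i_t/\sqrt m=Y^i_t/m\ge0$. Given the past, the sums $\sum_{i\in B_h}e^i_t(w_{it}-w^0_{it})$ and $\sum_{i\in B_h}e^i_tw_{it}^2$ are centred, with variances tending to zero. Thus $\ln\mathcal L=\langle c,Z\rangle-|c|^2/2+o(1)$. Since $Z$ is tight, we may exponentiate. ∎

For the next two lemmas, the graph has law $\mathbf P$ or a law supported on $E^N$. Unless otherwise stated, the counts are independent of it and have law $Q$. An *observation* is a $\sigma$-field $\mathcal H\supset\sigma(Y)$ generated by a function of the graph, the counts and an independent random seed. Its likelihood ratio is $\hat{\mathcal L}=\mathbb E[\mathcal L\mid\mathcal H]$. We put $\hat Z=\mathbb E[Z\mid\mathcal H]$.

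**Lemma A.3.** *Let $\Xi^1,\Xi^2,\dots$ be conditionally independent copies of the graph given $\mathcal H$. Suppose that (7) holds for every $n$. Then $\hat{\mathcal L}$ is uniformly integrable, and $(\hat{\mathcal L},\hat Z)\Rightarrow(\Lambda_\Gamma(W),W)$.*

*Proof.* Lemma A.2 holds for every sequence in $E^N$, so it holds uniformly on $E^N$, and hence for the random graph. Thus $\mathcal L\Rightarrow\Lambda_I(W+W^1)$. Both sides are non-negative with mean one, so $\mathcal L$ is uniformly integrable, and so is $\hat{\mathcal L}$. Since $Z$ is bounded in $L^2$, the vector $U=(\mathcal L,Z)$ is uniformly integrable.

For its conditional copies $U^a$ and any $\tau>0$,
$$\mathbb E\Big|\frac1n\sum_{a=1}^nU^a-\mathbb E[U\mid\mathcal H]\Big|\le\frac{\tau}{\sqrt n}+2\,\mathbb E\big[|U|\mathbf 1_{|U|>\tau}\big].$$
The left side therefore tends to zero as $n\to\infty$, uniformly in $N$. Letting first $N$ and then $n$ tend to infinity, (7) and the law of large numbers yield
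$$(\hat{\mathcal L},\hat Z)\Rightarrow\big(\mathbb E[\Lambda_I(W+W^1)\mid W],\,W\big).$$
The $X$ coordinates of $W^1$ vanish, so $c$ is a function of $W$. Integrating over $W^1$ gives $\Lambda_\Gamma(W)$. ∎

Write $M_k=M(\phi^{(k)})$. Fix $\tau$ so large that both matrices $\tau(I-M_k)(I-M_k)^\top-I$ are positive definite. Let $\nu_k$ be the law of $u$ under which $\kappa u$ is centred Gaussian with this covariance.

The *Bayes error* of a test is the sum over $k$ of its probability of output $1-k$, when the parameter is $\theta_k+\iota(u)/\sqrt N$ and $u\sim\nu_k$. Because $\sqrt N\rho_N\to\infty$, the error (3) is at least the Bayes error minus $o(1)$.

**Lemma A.4.** *Suppose that the hypothesis of Lemma A.3 holds with $x_N=x$. Then every sequence of $\mathcal H$-measurable tests has Bayes error at least $2\Phi(-\frac12\sqrt{J(R,r)})-o(1)$.*

*Proof.* We follow Le Cam's argument. Let $\chi_N\in[0,1]$ be the tests. Any subsequence has a further subsequence along which $(\chi_N,\hat Z)\Rightarrow(\chi,W)$. For each $k$ and $u$, Lemma A.3 in case (L1) gives $\mathbb E[\chi_N\hat{\mathcal L}]\to\mathbb E[\chi\Lambda_\Gamma(W)]$. By dominated convergence, the Bayes errors converge to that of the test $\mathbb E[\chi\mid W]$ between the two mixtures $\int\mathcal G_\Gamma(\phi^{(k)},u)\,\nu_k(du)$.

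Under both mixtures, $X\sim\mathcal N(0,\tau I)$ independently of $(D,G)$. The two laws of $(D,G)$ are Gaussian, with a common covariance and squared Mahalanobis distance $J(R,r)$. The Neyman–Pearson lemma concludes the proof. ∎

**Lemma A.5.** *Let the graph be drawn from a regular sequence $\pi_N$ with $J(R,r)>0$, and let $\Gamma_N\to\Gamma$. Compute $\check D,\check G$ from $\hat A$ and $\check e^i_t=(Y^i_t-\bar Y^h_t)/\sqrt{m^h_t}$, where $\bar Y^h_t$ is the class mean. Put $z(\phi)=(0,d(\phi),g(\phi))$, and output $1$ when*
$$\big\langle z(\Delta),\ (0,\check D,\check G)-\tfrac12\Gamma_N\,z(\phi^{(0)}+\phi^{(1)})\big\rangle>0.$$
*The error of this test tends to $2\Phi(-\frac12\sqrt{J(R,r)})$. If the $G$ coordinates are omitted and $J(R,0)>0$, the same holds with $J(R,0)$.*

*Proof.* Take any $\theta_N\to\theta_k$ and use (L2). Up to deterministic factors tending to one, $\check e^i_t=e^i_t-X^h_t/\sqrt{N_h}$. Up to such factors, therefore,
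$$\check D^{h\ell}_t=\hat D^{h\ell}_t-\frac{X^h_t}{N_h}\sum_{i\in B_h}\hat\zeta_{i\ell},\qquad\check G^{h\ell}_{ts}=\hat G^{h\ell}_{ts}-X^h_t\,\frac{\mathbf 1^\top\hat A_{h\ell}\mathbf e^\ell_s}{N_h\sqrt{N_\ell}}-\frac{X^\ell_s}{\sqrt{N_\ell}}\check D^{h\ell}_t.$$
The class means of $\hat\zeta$ tend to zero and $\|\hat A\|\le C_0\sqrt N$, so the corrections vanish in $Q$-probability. By uniform integrability they also vanish under $P_N$.

Theorem 3.1, whose proof does not use this lemma, shows that the test statistic converges to $\mathcal N((k-\frac12)J,J)$, where $J=J(R,r)$. Since $\theta_N$ was arbitrary, each supremum in (3) tends to $\Phi(-\sqrt J/2)$. The argument without $G$ is identical. ∎

A deterministic summary partitions the graphs into *cells*. For a cell $\mathcal C$, write $\pi_{\mathcal C}=\mathbf P(\cdot\mid\mathcal C)$.

**Lemma A.6.** *Let $n=\lfloor\log N\rfloor$. Any deterministic $b$-bit summary can be refined with at most $n+1$ more bits so that, with probability tending to one, the cell $\mathcal C$ of the graph satisfies*
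$$\mathcal C\subset E^N,\qquad\omega(\pi_{\mathcal C})\le n^{-1/4},\qquad\mathrm{KL}(\pi_{\mathcal C}\|\mathbf P)\le b+2\log N+1.$$

We call such cells *good*.

*Proof.* Let $S_0=(S,\mathbf 1_{E^N})$ and $V'=V\mathbf 1_{E^N}$, so that $|V'|\le C$. Given $S_j$, let $\omega_j$ be the largest eigenvalue of $\operatorname{Cov}(V'\mid S_j)$, with unit eigenvector $w$. Put
$$U=\langle w,V'-\mathbf E[V'\mid S_j]\rangle,\qquad S_{j+1}=(S_j,\mathbf 1_{U>0}).$$
Since $|U|\le2C$ and $S_{j+1}$ reveals whether $U$ is positive,
$$\mathbf E\Big[\big|\mathbf E[V'\mid S_{j+1}]-\mathbf E[V'\mid S_j]\big|^2\,\Big|\,S_j\Big]\ge\mathbf E\big[|U|\,\big|\,S_j\big]^2\ge\frac{\omega_j^2}{4C^2}.$$
The second moments of these martingale increments sum to at most $C^2$. Hence $\mathbf E\omega_j^2\le4C^4/n$ for some deterministic $j<n$, and we keep that $S_j$. Lemma 2.1 and Markov's inequality give the first two properties.

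There are at most $2^{b+1}N$ cells, so those of probability below $2^{-b-1}N^{-2}$ have total mass at most $1/N$. Since $\mathrm{KL}(\pi_{\mathcal C}\|\mathbf P)=-\log\mathbf P(\mathcal C)$, the third property follows. ∎

**Lemma A.7.** *If the $\pi_N$ are supported on $E^N$ and their overlaps tend to $(R,r)$, then*
$$\liminf\frac{\mathrm{KL}(\pi_N\|\mathbf P)}N\ge\beta_{\rm deg}(R),\qquad\liminf\frac{\mathrm{KL}(\pi_N\|\mathbf P)}{N^2}\ge\beta_{\rm edge}(r).$$

*Proof.* Relative entropy is superadditive against a product measure, decreases under maps, and is jointly lower semicontinuous under weak convergence.

*Edges.* We have $\mathrm{KL}(\pi_N\|\mathbf P)\ge\sum_{i,j}\mathrm{KL}(\mathrm{Ber}(\hat\xi_{ij})\|\mathrm{Ber}(p_{h\ell}))$. Over the block $(h,\ell)$, the average of $\hat\xi_{ij}$ tends to $p_{h\ell}$. The average of $\hat\xi_{ij}(1-\hat\xi_{ij})$ therefore tends to $(1-r_{h\ell})\sigma_{h\ell}^2$. By concavity of $F$, the average relative entropy in the block is
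$$H(p_{h\ell})-\frac1{N_hN_\ell}\sum_{i,j}F\big(\hat\xi_{ij}(1-\hat\xi_{ij})\big)+o(1)\ge H(p_{h\ell})-F\big((1-r_{h\ell})\sigma_{h\ell}^2\big)+o(1).$$

*Degrees.* Let $\mathsf p^h_N$ be the $\mathbf P$-law of $\zeta_i$ for $i\in B_h$. It converges to $\mathcal N(0,I)$. Let $i_h$ be uniform in $B_h$, independently of a graph drawn from $\pi_N$. The rows are independent under $\mathbf P$, so
$$\mathrm{KL}(\pi_N\|\mathbf P)\ge\sum_hN_h\,\mathrm{KL}\big(\mathrm{Law}(\hat\zeta_{i_h},\zeta_{i_h})\,\big\|\,\mathrm{Law}(\hat\zeta_{i_h})\otimes\mathsf p^h_N\big).$$
These pairs have bounded fourth moments. Along a subsequence realising the lower limit, each pair converges, with its second moments, to some $(\hat\zeta,\zeta)$. The limit satisfies $\mathbb E\zeta\zeta^\top=I$ and $\mathbb E(\zeta-\hat\zeta)(\zeta-\hat\zeta)^\top=I-R^h$.

Let $\Sigma=I-R^h+\epsilon I$, and let $\mathsf n_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. The variational inequality for relative entropy gives
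$$\mathrm{KL}\big(\mathrm{Law}(\hat\zeta,\zeta)\,\big\|\,\mathrm{Law}(\hat\zeta)\otimes\mathcal N(0,I)\big)\ge\mathbb E\log\frac{\mathsf n_\Sigma(\zeta-\hat\zeta)}{\mathsf n_I(\zeta)}\ge-\frac12\log\det\Sigma,$$
because $\operatorname{tr}(\Sigma^{-1}(I-R^h))\le q=\mathbb E|\zeta|^2$. Apply lower semicontinuity and let $\epsilon\downarrow0$. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 3.1

Take $\mathcal H=\sigma(Y)$. Under the reference law, the conditional copies of the graph are independent samples from $\pi_N$, independent of $Y$. Each entry in (6) is a bilinear form $\mathsf b(V^a,V^b)$ of bounded operator norm, and
$$\mathsf b(V^a,V^b)-\mathsf b(\hat V,\hat V)=\mathsf b(V^a-\hat V,V^b)+\mathsf b(\hat V,V^b-\hat V).$$
As $|V|\le C$ on $E^N$, the right side has second moment at most $C\omega(\pi_N)\to0$. Hence (6) holds in probability. Applying Lemma A.1 conditionally on the graphs gives (7).

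Since $Z$ is affine in $A$, the two definitions of $\hat Z$ agree. Lemma A.3 now gives the assertions under $Q$. For bounded continuous $\varphi$, uniform integrability gives $\mathbb E_Q[\hat{\mathcal L}\varphi(\hat Z)]\to\mathbb E[\Lambda_\Gamma(W)\varphi(W)]$, which is the assertion under $P_N$. ∎

### B.2 Proof of Theorem 3.2

Write $J(\pi)=J(R(\pi),r(\pi))$. Refine any deterministic summaries of at most $b_N$ bits by Lemma A.6. Every sequence of good cells has a subsequence that is regular, with some overlaps $(R,r)$. By Lemma A.7, in case 1 we have $\beta_{\rm deg}(R)\le\beta$ and $\beta_{\rm edge}(r)=0$, so that $r=0$. In case 2 we have $\beta_{\rm edge}(r)\le\beta$. In both cases $J(R,r)\le J^*$, and therefore
$$\max_{\mathcal C\text{ good}}J(\pi_{\mathcal C})\le J^*+o(1).\tag{8}$$

**Lower bound.** It suffices to bound the Bayes error, for which we may fix the random seed. We may also reveal the refined cell to the test. The law of the cell does not depend on the parameter, so the Bayes error is an average over cells.

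Choose the good cell with the smallest conditional Bayes error. Along any regular subsequence, Section B.1 verifies the hypothesis of Lemma A.4. That conditional error is therefore at least $2\Phi(-\frac12\sqrt{J^*})-o(1)$. Good cells have total probability tending to one, which proves the lower bound.

**Upper bound.** If $J^*=0$, we guess. Assume that $J^*>0$, and define the quadratic form
$$|V|_J^2=\sum_h\frac1{N_h}\sum_{i\in B_h}\zeta_i^\top K^h\zeta_i+\sum_{h,\ell}\gamma_{h\ell}\frac{|A_{h\ell}|^2}{N_hN_\ell}.$$
Then $J(\pi)=|\hat V|_J^2$ and $\mathbf E|V|_J^2=J(I,1)$. For any reconstruction $\tilde V$ computed from the cell $\mathcal C$, orthogonal projection gives
$$\mathbf E\,J(\pi_{\mathcal C})\ge J(I,1)-\mathbf E|V-\tilde V|_J^2.\tag{9}$$

We use two cases of Shannon's rate-distortion theorem [12]. As the block length grows:

* independent $\mathcal N(0,1)$ variables can be coded with mean squared error $v+o(1)$ per symbol at any rate above $-\frac12\log v$, for $0<v\le1$;
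* independent Bernoulli$(p)$ variables can be coded with an expected fraction of errors at most $\delta+o(1)$ at any rate above $H(p)-H(\delta)$, for $0\le\delta\le\min(p,1-p)$.

Fix $\epsilon>0$.

*Case 1.* Shrinking a maximiser, choose $R$ with $\beta_{\rm deg}(R)<\beta$ and $J(R,0)\ge J^*-\epsilon$. Replace each $R^h$ by its diagonal $(R_{hk})_k$ in an orthonormal eigenbasis $(w_{hk})_k$ of $K^h$. This preserves $J$, and by Hadamard's inequality it does not increase $\beta_{\rm deg}$.

For each $(h,k)$, the variables $\langle w_{hk},\zeta_i\rangle$, $i\in B_h$, are independent and identically distributed. They have unit variance and are asymptotically normal. They can therefore be coupled with independent standard normal variables at mean squared distance $o(1)$. Distance to a codebook is $1$-Lipschitz, so the Gaussian code with $v=1-R_{hk}$ also has mean squared error at most $v+o(1)$ on them. The right side of (9) is then at least $J(R,0)-o(1)$.

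*Case 2.* Quantise every $\zeta_{i\ell}$ with mean squared error at most $\epsilon$. As the fourth moments are bounded, this takes $O(N)=o(b_N)$ bits. If $\beta=0$, store nothing else.

If $\beta>0$, choose $r$ with $\beta_{\rm edge}(r)<\beta$ and $J(I,r)\ge J^*-\epsilon$. In block $(h,\ell)$, use the Bernoulli code with $\delta(1-\delta)=(1-r_{h\ell})\sigma^2_{h\ell}$ and $\delta\le1/2$. Let $\xi$ and $\tilde\xi$ be the true and decoded entries at a uniform position of the block. The predictor $\mathbf E[\xi\mid\tilde\xi]$ has mean squared error
$$\mathbf E\operatorname{Var}(\mathbf 1_{\xi\ne\tilde\xi}\mid\tilde\xi)\le\operatorname{Var}(\mathbf 1_{\xi\ne\tilde\xi})\le(1-r_{h\ell})\sigma_{h\ell}^2+o(1).$$
For either value of $\beta$, the right side of (9) is at least $J^*-C\epsilon-o(1)$.

*Conclusion.* Each construction leaves room for the $O(\log N)$ bits of Lemma A.6. Letting $\epsilon\to0$ slowly, we obtain refined summaries of at most $b_N$ bits with $\liminf\mathbf EJ(\pi_{\mathcal C})\ge J^*$. The variables $J(\pi_{\mathcal C})$ are bounded in $L^2$ by Jensen's inequality. Together with (8), this forces $J(\pi_{\mathcal C})\to J^*$ in probability.

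On each good cell, use the test of Lemma A.5 for $\pi_{\mathcal C}$, with $\Gamma_N$ built from its overlaps. Along any sequence of good cells with $J(\pi_{\mathcal C})\to J^*$, passing to regular subsequences shows that the conditional error tends to $2\Phi(-\frac12\sqrt{J^*})$. The error (3) is at most the average of the conditional errors, which completes the proof. ∎

### B.3 Proof of Theorem 3.3

Guessing gives the upper bound in part 1. For parts 2 and 3, apply Lemma A.5 with $\pi_N$ a point mass on $E^N$ and $\Gamma_N=I$, omitting $G$ in part 2. Given the degrees, $\check D$ takes $O(NT)$ operations. The statistic $\check G$ takes $O(T)$ matrix-vector products and $O(T^2)$ inner products. The lower bound in part 3 is Theorem 3.2 with $b_N=N^2$.

For the two remaining lower bounds, work under $\mathbf P\otimes Q$ with $x_N=x$. Let $\mathcal H$ be generated by the counts, the seed, the queries and their answers, and in part 2 also the degrees. By Lemma A.4, it suffices to prove (7) with overlaps $(0,0)$ in part 1 and $(I,0)$ in part 2.

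Let $Z'=(D,G)$ in part 1 and $Z'=G$ in part 2. The other coordinates of $Z$ are $\mathcal H$-measurable, and they are asymptotically standard normal by Lemma A.1. It is thus enough to show that the conditional law of $Z'$ given $\mathcal H$ converges in probability to $\mathcal N(0,I)$.

*Conditional law of the graph.* Call $(\xi_{ij})_{j\in B_\ell}$ a *segment*, and let $U_{i\ell}\subset B_\ell$ be its set of unread positions. Fix the counts, the seed and, if supplied, the degrees. A possible transcript then occurs exactly when the entries it lists have the listed values. Hence the segments are independent given $\mathcal H$. Their unread entries are independent Bernoulli variables in part 1, and uniform subject to their sum in part 2.

Let $y_j=(1,e^j_0,\dots,e^j_T)$ in part 1 and $y_j=(e^j_0,\dots,e^j_T)$ in part 2. Let $\Sigma_{i\ell}$ be the conditional covariance of $\Upsilon_{i\ell}=N_\ell^{-1/2}\sum_{j\in B_\ell}a_{ij}y_j$. In the two parts it equals, respectively,
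$$\frac1{N_\ell}\sum_{j\in U_{i\ell}}y_jy_j^\top\qquad\text{and}\qquad\frac n{n-1}\,\frac{\bar\xi(1-\bar\xi)}{\sigma^2_{h\ell}}\,\frac1{N_\ell}\sum_{j\in U_{i\ell}}(y_j-\bar y)(y_j-\bar y)^\top.$$
Here $n=|U_{i\ell}|$, bars denote averages over $U_{i\ell}$, and the second expression is read as zero if $n\le1$.

*Conditional covariance.* Put $\epsilon_N=\sqrt{k_N+1}/N\to0$. Call a segment *heavy* if more than $\epsilon_NN$ of its entries are read. At most $\epsilon_NN$ segments are heavy. By the Cauchy–Schwarz inequality,
$$\max_{|\mathcal U|\le\epsilon_NN}\frac1N\sum_{j\in\mathcal U}(1+|y_j|^2)\le\Big(\frac{\epsilon_N}N\sum_j(1+|y_j|^2)^2\Big)^{1/2}\to0\tag{10}$$
in probability, where the maximum is over sets of nodes.

On $E^N$ we have $\max_i|\zeta_i|=O(N^{1/4})$, so $\bar\xi\to p_{h\ell}$ uniformly over segments that are not heavy. The law of large numbers and (10) then give $\Sigma_{i\ell}\to I$ in probability, uniformly over those segments. Moreover, $\max_{i,\ell}\|\Sigma_{i\ell}\|\le CN^{-1}\sum_j|y_j|^2$ is tight.

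Now $Z'=\sum_{i,\ell}Z'_{i\ell}$ is a sum of conditionally independent vectors. The non-zero entries of $Z'_{i\ell}$ are $N_h^{-1/2}e^i_t$ times coordinates of $\Upsilon_{i\ell}$. Different blocks $(h,\ell)$ are conditionally independent. Within a block, the conditional covariances have the form
$$\frac1{N_h}\sum_{i\in B_h}e^i_te^i_{t'}(\Sigma_{i\ell})_{ss'}.$$
By (10), heavy segments contribute $o(1)$ in probability. Therefore $\operatorname{Cov}(Z'\mid\mathcal H)\to I$ in probability.

*Conditional mean and normality.* Each coordinate of $Z'$ has unconditional second moment exactly one. Fatou's lemma gives
$$\mathbb E\big|\mathbb E[Z'\mid\mathcal H]\big|^2=\dim Z'-\mathbb E\operatorname{tr}\operatorname{Cov}(Z'\mid\mathcal H)\to0.$$
Finally, $\sum_{i,\ell}\mathbb E|Z'_{i\ell}|^4=O(1/N)$, so the conditional Lyapunov condition holds in probability. The conditional law of $Z'$ therefore converges to $\mathcal N(0,I)$, as required. ∎

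### B.4 Proof of Theorem 4.2

Let $\nabla m_t=m_t-m_{t-1}$, with $m_{-1}=0$. For $t\ge1$,
$$x^h_t-x^h_{t-1}=\sum_\ell\alpha_\ell p_{h\ell}(\phi^{h\ell}*\nabla m^\ell)_t.$$
The vector $y$ with entries $y^h=\sum_{t\le T}|\nabla m^h_t|$ therefore satisfies $y\le m_0+\bar My$ coordinatewise. Iterating gives $y\le(I-\bar M)^{-1}m_0$ for every $T$. Thus each $\nabla m^h$ is summable, and $m^h_t$ and $\kappa^h_t$ are bounded above and away from zero.

Let $w_1=1$, $w_2=-1$ and $w_k=0$ otherwise. With superscripts denoting classes, set
$$\Delta^{11}=\frac{w*\nabla m^2}{\alpha_1p_{11}},\qquad\Delta^{12}=-\frac{w*\nabla m^1}{\alpha_2p_{12}},$$
and let the other $\Delta^{h\ell}$ vanish. This kernel is summable, and $\Delta^{11}_1=m^2_0/(\alpha_1p_{11})>0$. Since $(w*m^\ell)_t=\nabla m^\ell_{t-1}$, we have for $t\ge1$
$$\alpha_1p_{11}(\Delta^{11}*m^1)_t=(\nabla m^1*\nabla m^2)_{t-1}=-\alpha_2p_{12}(\Delta^{12}*m^2)_t.$$
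This proves (2) at every horizon.

The sequence in the middle is summable. For the difference $\varepsilon\Delta$, it follows that $J_{\rm deg}\le C\varepsilon^2$ uniformly in $T$. The terms $g^{11}_{t,t-1}$ give $J_{\rm edge}\ge c\varepsilon^2T$, and the summability of $\Delta$ gives $J_{\rm edge}\le C\varepsilon^2T$.

Apply Theorems 3.2 and 3.3, enlarging $b_N$ to $\max(b_N,N^{3/2})$ if necessary. The inequalities $1-z\le2\Phi(-z)\le e^{-z^2/2}$ for $z\ge0$ complete the proof. ∎
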